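# WHAT ONE SPARE SEAT BUYS IN ENSEMBLE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To come within $\varepsilon$ of the best ensemble of $k$ out of $m$ candidates, one must distinguish ensembles that are almost equally good, and this takes order $m/\varepsilon^2$ queries. We ask how the cost changes if we may return $k+1$ candidates while still competing with the best $k$. The answer depends on the objective. For fixed $k\ge2$ and $\varepsilon\ge m^{-2}$, and up to logarithmic factors, the optimal number of queries becomes $m/\varepsilon$ for coverage under binary feedback and $m/\varepsilon^{3/2}$ for lotteries over committees under pairwise feedback. For a single committee under pairwise feedback, it remains $m/\varepsilon^2$ with any fixed number of spare seats.

For coverage and lotteries, we also determine the dependence on $k$ and on the number $s$ of spare seats, up to factors of $\log m$ and $\log^2 m$, respectively. The lottery algorithm gives its spare seats to sampled rivals. The matching lower bound combines an instance that hides one dangerous rival with an instance that hides an entire committee behind parity constraints.

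## 1 INTRODUCTION

Suppose two models solve 50% and 51% of the tasks in some domain. Finding out which is better can take thousands of evaluations. If answers can be verified and we can afford to run both models, no evaluation is needed, because the pair does at least as well as either member. A little capacity at deployment has replaced a great deal of testing.

The same device seems expensive for larger ensembles. Two promising ensembles of ten models may have no member in common, so an eleventh place cannot hold their union. The objective may also matter. If an ensemble must perform well against *every* alternative, one additional member can remove one weakness while leaving many others.

We study this tradeoff in the model of Neoh et al. (2026). A *committee* is judged by its best member on a random task, and each query reveals one correctness bit or one comparison. That work considers three objectives: coverage, the winning value of a single committee, and the winning value of a lottery over committees. We keep the optimum at size $k$ as the benchmark and allow the algorithm $s$ *spare seats*. We ask:

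> *How many queries does a spare seat save, and does the saving depend on the feedback and on randomization?*

### 1.1 Our Contributions

The three objectives have the same dependence on $\varepsilon$ without spare seats, but one spare seat separates them. The table gives the optimal query counts, up to logarithmic factors, for fixed $k\ge2$ and sufficiently small $\varepsilon\ge m^{-2}$.

| Objective | No spare seat | One spare seat |
|---|---|---|
| Binary feedback, coverage | $m/\varepsilon^2$ | $m/\varepsilon$ |
| Pairwise feedback, lottery | $m/\varepsilon^2$ | $m/\varepsilon^{3/2}$ |
| Pairwise feedback, single committee | $m/\varepsilon^2$ | $m/\varepsilon^2$ |

**Binary feedback.** With $s\ge0$ spare seats, the query complexity of coverage is

$$\Lambda_{\rm bin}=\frac{mk}{\varepsilon}\left(1+\frac{k}{s+k\varepsilon}\right),$$

up to a factor $O(\log m)$ (Theorem 3.1). Maximizing empirical coverage at the larger size attains this bound.

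**Pairwise feedback.** For a single committee, no fixed number of spare seats improves the exponent (Theorem 4.1). Our main result concerns lotteries. With $s\ge1$ spare seats, their query complexity is

$$\Lambda_{\rm lot}=\frac{m}{s\varepsilon}\left(k+s+\min\left\{m,\sqrt{s/\varepsilon}\right\}\right),$$

up to a factor $O(\log^2m)$ (Theorem 4.3). The lower bound holds whenever $k\ge2$, the committee holds a small constant fraction of the candidates or less, and $\varepsilon$ is at most a small constant times $1/(k+s)$.

### 1.2 Related Work

Neoh et al. (2026) obtain additive guarantees for coverage and for single committees with $\widetilde O(mk/\varepsilon^2)$ queries, and prove $\Omega(m/\varepsilon^2)$ lower bounds for singletons. For lotteries, they obtain a $(1-1/e)$-approximation, up to additive error $\varepsilon$, with $\widetilde O(mk^3/\varepsilon^4)$ comparisons. Their greedy algorithms run in polynomial time. Ours lose no multiplicative factor but enumerate committees. Kehne (2026) shows that additive coverage maximization at size $k$ needs $\Theta(k\varepsilon^{-2}\log m)$ complete samples. Haghtalab et al. (2026) learn approximately stable committees from comparisons, which means meeting a universal threshold rather than the optimum of the instance.

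The closest earlier use of extra capacity is due to Bhaskara et al. (2023). They show that playing the better of two experts gives regret independent of the horizon against the best single expert; see also Falck & Orton (2022). Treating committees as experts, this gives a $1/\varepsilon$ rate for expected coverage with $2k$ seats. We show that $k+1$ seats suffice and determine the tradeoff in between. Those regret bounds do not cover the pairwise objectives, which take a worst case over rivals after averaging over tasks.

Several of our tools are established. Sampling members from the rival's distribution is the idea behind stable lotteries (Cheng et al., 2020). Our lottery algorithm plays two online learners against each other on sampled data, as in Haghtalab et al. (2022). Its analysis uses the potential of Vovk (1990) and the regret argument of Freund & Schapire (1997). The lower bounds use changes of measure for bandits (Mannor & Tsitsiklis, 2004), planted parity constraints (see Feldman et al., 2015), and the second-moment method for testing (Ingster & Suslina, 2003).

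## 2 MODEL AND OBJECTIVES

Let $C=[m]$ be the candidates, with $m\ge2$, and let $\mathcal S_j$ be the committees of size $j$. The benchmark has $k\ge1$ seats and the algorithm has $K=k+s\le m$. Tasks are independent draws from an unknown distribution. An algorithm may query any drawn task at any time, and only queries are charged. Adding members never hurts, so smaller committees may be padded to size $K$.

**Binary outcomes.** A query reveals whether a candidate solves a task. Let $U(d,S)$ indicate that some member of $S$ solves task $d$. The *coverage* of $S$ is $v(S)=\mathbb E\,U(d,S)$, its *miss probability* is $\rho(S)=1-v(S)$, and $\mathrm{OPT}_k=\max_{S\in\mathcal S_k}v(S)$.

**Pairwise outcomes.** Each task induces a strict ranking $\pi$, and a query compares two candidates in it. Write $x\succ_\pi S$ if $x$ ranks strictly above every member of $S$; this is false when $x\in S$. The *loss* against $x$ is $\ell(S,x)=\Pr[x\succ_\pi S]$. For a lottery $p$, let $\ell(p,x)=\mathbb E_{S\sim p}\ell(S,x)$. The winning values (Elkind et al., 2011; Neoh et al., 2026) are

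$$\theta(S)=1-\max_{x\in C}\ell(S,x),\qquad \theta(p)=1-\max_{x\in C}\ell(p,x).$$

Let $\theta_k^*=\max_{S\in\mathcal S_k}\theta(S)$, and let $\nu_k=\min_p\max_x\ell(p,x)$, where $p$ ranges over lotteries on $\mathcal S_k$.

**Query complexity.** Fix $\varepsilon\in(0,1)$. In the three problems, an *acceptable* output is, respectively,

1. a committee $S\in\mathcal S_K$ with $v(S)\ge\mathrm{OPT}_k-\varepsilon$;
2. a committee $S\in\mathcal S_K$ with $\theta(S)\ge\theta_k^*-\varepsilon$;
3. a lottery $q$ on $\mathcal S_K$ with $\max_x\ell(q,x)\le\nu_k+\varepsilon$.

Let $Q_{\rm bin}$, $Q_{\rm single}$, and $Q_{\rm lot}$ be the smallest query budgets with which an adaptive randomized algorithm returns an acceptable output with probability at least $2/3$ on every distribution.

All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $c_0>0$ is a sufficiently small absolute constant. Our pairwise lower bounds assume

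$$k\ge2,\qquad m\ge K/c_0,\qquad \varepsilon\le c_0/K. \tag{1}$$

The last condition reflects the scale of the problem. Every distribution has $\nu_K\le1/K$ (Cheng et al., 2020), so for $\varepsilon\ge1/K$ some lottery is within $\varepsilon$ even of zero loss.

## 3 BINARY FEEDBACK

Two committees are hard to tell apart when their coverages are close and each solves many tasks that the other misses. These are also the cases in which a member of one would be a valuable addition to the other. A spare seat lets this gain offset the estimation error.

The algorithm is full evaluation. For $s\le k$, query all candidates on $T$ tasks and return a size-$K$ committee of maximum empirical coverage. For $s>k$, use only $k$ spare seats and pad the result.

**Theorem 3.1.** *For every $s\ge0$, full evaluation gives $Q_{\rm bin}=O(\Lambda_{\rm bin}\log m)$. If $m\ge K/c_0$ and $\varepsilon\le c_0$, then $Q_{\rm bin}=\Omega(\Lambda_{\rm bin})$.*

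For $\varepsilon\le1/k$, the first spare seat thus lowers the cost from about $mk/\varepsilon^2$ to about $mk^2/\varepsilon$. The cost then falls in proportion to $1/s$ until the committee size has doubled. Appendix A gives the proof. Its bound on the number of tasks holds for any distribution over monotone submodular functions with values in $[0,1]$, including the best of several real-valued scores.

## 4 PAIRWISE FEEDBACK

Sorting $O(k\varepsilon^{-2}\log m)$ tasks estimates $\ell(S,x)$ to within $\varepsilon/2$ for all $S\in\mathcal S_k$ and $x\in C$, by Hoeffding's inequality and a union bound. Both pairwise problems can therefore be solved with $O(mk\varepsilon^{-2}\log^2m)$ comparisons. We first identify when this dependence on $\varepsilon$ is necessary and then show how to improve it.

### 4.1 Where the quadratic cost remains

**Theorem 4.1.** *Assume (1). Then $Q_{\rm single}=\Omega(m/(K^2\varepsilon^2))$ for every $s\ge0$. If $s=0$, then also $Q_{\rm lot}=\Omega(m/(k^2\varepsilon^2))$.*

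Neither spare seats nor randomization alone improves the exponent. For a single committee, the obstacle is that rivals may form many clusters that excel on disjoint tasks. A committee can contain members of only a few clusters, so it must find the cluster with the strongest rival. Appendices C.1 and C.4 prove the two bounds.

### 4.2 Giving the spare seats to rivals

A lottery can spread its spare seats over all rivals. Let $s\ge1$ and $\sigma=s/2$. Given a lottery $p$ on $\mathcal S_k$ and a probability vector $\lambda$ on $C$, define the *extended lottery* as follows. Draw $S\sim p$, and add $s$ independent draws from the equal mixture of $\lambda$ and the uniform distribution on $C$. Call the result $S^+$.

For a fixed ranking $\pi$, put

$$u(S)=\sum_{x\succ_\pi S}\lambda(x),\qquad z(x)=\Pr[x\succ_\pi S^+],\qquad \bar z=\sum_x\lambda(x)z(x). \tag{2}$$

Here $u(S)$ is the weighted loss before the extension, and $\bar z$ is the expected weighted loss after it.

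**Lemma 4.2.** *For every $p$, $\lambda$, and $\pi$,*

$$\left(1+\frac\sigma m\right)\bar z+\frac\sigma2\bar z^2\le-\frac1\sigma\log\mathbb E_{S\sim p}\,e^{-\sigma u(S)}.$$

The right side telescopes under exponential weights, so learning the committee incurs a total error that does not grow with the number of tasks. The surplus over $\bar z$ on the left pays for errors in learning the rivals. Set

$$\gamma=\min\{1,\ \sigma/m+\sqrt{\sigma\varepsilon}\},\qquad \eta=\gamma/8.$$

**Algorithm 1** Learning a lottery with spare seats

1. Let $p_1$ be uniform on $\mathcal S_k$ and $\lambda_1$ uniform on $C$.
2. For $t=1,\dots,T$:
   - Let $q_t$ be the extended lottery of $p_t$ and $\lambda_t$.
   - Sort the candidates on a fresh task, and compute $u_t$ and $z_t$ from (2).
   - Set $p_{t+1}(S)\propto p_t(S)e^{-\sigma u_t(S)}$ and $\lambda_{t+1}(x)\propto\lambda_t(x)e^{\eta z_t(x)}$.
3. Return the average of $q_1,\dots,q_T$, with committees padded to size $K$.

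### 4.3 The total comparison cost

**Theorem 4.3.** *Let $s\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns an acceptable lottery after*

$$T=O\Bigg(\frac{\log(m/\delta)}{s\varepsilon}\Big[\underbrace{K}_{\text{committee}}+\underbrace{\min\{m,\sqrt{s/\varepsilon}\}}_{\text{rivals}}\Big]\Bigg)$$

*tasks. Hence $Q_{\rm lot}=O(\Lambda_{\rm lot}\log^2m)$. Under (1), $Q_{\rm lot}=\Omega(\Lambda_{\rm lot})$.*

The two terms have different sources.

1. **Learning the rivals.** Suppose each rival independently beats the committee with a small probability $L$. Random additions remove about $sL^2+sL/m$ of this loss, so smaller differences between rivals need not be detected. Detecting larger ones takes about $L/(\varepsilon+sL^2+sL/m)^2$ tasks. For $s=1$ and large $m$, the worst case is $L\approx\sqrt\varepsilon$, which gives the exponent $3/2$.
2. **Learning the committee.** If a committee falls below all rivals on a fraction $\beta$ of tasks, spare seats reduce this loss to about $\beta/s$. Such tasks matter when $\beta\approx s\varepsilon$. Finding a committee that avoids them can require observing order $k$ events of probability $\beta$.

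Appendix B proves the upper bound. Appendix C turns these two explanations into lower bounds for algorithms that choose individual comparisons adaptively.

## 5 CONCLUSION

One spare seat changes the accuracy exponent of ensemble selection from $2$ to $1$ for coverage and to $3/2$ for lotteries, and leaves it at $2$ for single committees. With pairwise feedback, the saving requires both the seat and randomization.

Our bounds for coverage and for lotteries with spare seats match in all parameters up to logarithmic factors. For single committees, they match only for fixed $K$, and the pairwise lower bounds do not address $k=1$. The algorithms run in polynomial time for fixed $k$. It remains to determine how the cost of a single committee falls when the number of spare seats grows with $1/\varepsilon$.

## A BINARY FEEDBACK: PROOFS

Throughout the appendices, we use $e^y\le1+y+y^2$ for $|y|\le1$.

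### A.1 The Upper Bound in Theorem 3.1

We show that the empirical maximizer passes a test that every unacceptable committee is unlikely to pass. Assume $s\le k$, put $\alpha=s/K$, and let $S^*\in\mathcal S_k$ be optimal. For $S\in\mathcal S_K$, define the $[0,1]$-valued variables

$$A_S=U(d,S\cup S^*)-U(d,S^*),\qquad B_S=U(d,S\cup S^*)-U(d,S).$$

Hats denote averages over the $T$ sampled tasks.

Let $S$ maximize $\widehat v$ on $\mathcal S_K$, and add its members to $S^*$ in uniformly random order. By submodularity, the expected empirical gains are nonincreasing. They sum to $\widehat A_S$, so the first $s$ sum to at least $\alpha\widehat A_S$. After $s$ additions the committee has at most $K$ members, and hence

$$\widehat A_S-\widehat B_S=\widehat v(S)-\widehat v(S^*)\ge\alpha\widehat A_S. \tag{3}$$

Now fix any unacceptable $S$. Write $a=\mathbb EA_S$ and $g=\mathbb EB_S-a>\varepsilon$. The variable $W=(1-\alpha)A_S-B_S$ satisfies

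$$|W|\le1,\qquad \mathbb EW=-g-\alpha a,\qquad \mathbb EW^2\le\mathbb E[A_S+B_S]=2a+g.$$

For $\zeta=(\alpha+\varepsilon)/8\le1/4$, we have $\zeta(2a+g)\le\alpha a+g/2$. Therefore

$$\mathbb Ee^{\zeta W}\le1-\zeta(g+\alpha a)+\zeta^2(2a+g)\le e^{-\zeta\varepsilon/2}.$$

By Markov's inequality, $S$ satisfies (3) with probability at most $e^{-T\zeta\varepsilon/2}$. A union bound shows that $T\ge2(K\log m+\log3)/(\zeta\varepsilon)$ suffices. Since $K\le2k$ and $\zeta\ge(s+k\varepsilon)/(16k)$, the cost is $mT=O(\Lambda_{\rm bin}\log m)$. □

### A.2 Finding a Hidden Index

All but one of our lower bounds use the following standard argument. Under a base distribution $P_0$, a task consists of $n$ independent bits of mean $\phi$, together with independent auxiliary randomness. Each query specifies at most two bits, and its answer is determined by these bits and the auxiliary randomness. Alternative $P_i$ changes only the mean of bit $i$, to $\phi'\in(\phi,1)$.

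**Lemma A.1.** *Suppose an algorithm makes at most $Q$ queries and returns a list $I\subseteq[n]$ with $|I|\le\alpha n$. If $\frac1n\sum_iP_i(i\in I)\ge\alpha+\frac1{12}$, then*

$$Q\ge\frac{n\,\phi'(1-\phi')}{144(\phi'-\phi)^2}.$$

*In particular, this bound holds for any selection problem in which no output is acceptable under more than $n/2$ of the alternatives.*

*Proof.* Reveal the auxiliary randomness and the bits specified by each query. Let $N_i$ count the tasks on which bit $i$ is revealed, so that $\sum_iN_i\le2Q$. By the adaptive chain rule, the laws of the run satisfy $\mathrm{KL}(P_0\|P_i)\le\kappa\,\mathbb E_0N_i$, where $\kappa=(\phi'-\phi)^2/(\phi'(1-\phi'))$ bounds the divergence of one bit.

Since $\frac1n\sum_iP_0(i\in I)\le\alpha$, the average total variation distance is at least $1/12$. Pinsker's and Jensen's inequalities give $2Q\kappa/n\ge1/72$. For the last statement, list the alternatives under which the output is acceptable. □

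### A.3 The Lower Bound in Theorem 3.1

Form $k$ groups of $n=\lfloor m/k\rfloor$ candidates; any remaining candidates always fail. Independently in each group, mark one uniformly random candidate. Let $t=\varepsilon/(s+k\varepsilon)$ and $\Delta=32\varepsilon/k$. Outcomes are independent, with failure probability $e^{-t-\Delta}$ for marked candidates and $e^{-t}$ for the other group members. Note that $kt\le1$, $st\le\varepsilon$, and $k\Delta\le1$.

The marked committee has miss probability $e^{-kt-k\Delta}\ge e^{-2}$. A size-$K$ committee with fewer than $k/2$ marked members has miss probability at least

$$e^{-Kt-k\Delta/2}\ge e^{-kt-k\Delta}e^{15\varepsilon}>e^{-kt-k\Delta}+\varepsilon.$$

A correct algorithm with budget $Q$ therefore returns at least $k/3$ marked candidates in expectation.

Call a group *busy* if it receives more than $12Q/k$ queries or supplies more than $12K/k$ returned members. At most $k/6$ groups are busy in any run. For some fixed group, it follows that with probability at least $1/6$ the group is not busy and its marked candidate is returned.

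Simulate the other groups, and list the returned members of this group, stopping with an empty list if it becomes busy. The list has size at most $12K/k\le n/12$. Lemma A.1 applies with $\alpha=1/12$, $\phi=1-e^{-t}$, and $\phi'=1-e^{-t-\Delta}$. It gives $12Q/k=\Omega(n(t+\Delta)/\Delta^2)$, which is $Q=\Omega(\Lambda_{\rm bin})$. □

## B PAIRWISE FEEDBACK: THE LOTTERY ALGORITHM

### B.1 Proof of Lemma 4.2

Fix $S$, and let $x_1\succ\dots\succ x_j$ be the candidates above it. Put $y_i=\lambda(x_1)+\dots+\lambda(x_i)$. Candidate $x_i$ beats $S^+$ only if all $s$ draws avoid $x_1,\dots,x_i$. This has probability

$$\left(1-\frac{y_i}2-\frac i{2m}\right)^s\le e^{-\sigma/m}e^{-\sigma y_i}.$$

Because $e^{-\sigma y}$ is decreasing,

$$\sum_i\lambda(x_i)e^{-\sigma y_i}\le\int_0^{u(S)}e^{-\sigma y}\,dy=\frac{1-e^{-\sigma u(S)}}\sigma.$$

Averaging over $S$ gives $\mathbb Ee^{-\sigma u(S)}\le1-\sigma e^{\sigma/m}\bar z$. The lemma follows from $-\log(1-y)\ge y+y^2/2$ on $[0,1)$ and $e^{\sigma/m}\ge1+\sigma/m$. □

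### B.2 The Upper Bound in Theorem 4.3

We compare the average weighted loss $L=T^{-1}\sum_t\bar z_t$ first with an optimal lottery and then with each rival. Choose

$$T=\left\lceil\frac{4k\log m}{\sigma\varepsilon}+\frac{16\log(2m/\delta)}{\eta\varepsilon}\right\rceil,\qquad \xi=\frac{\log(2m/\delta)}{\eta T}\le\frac\varepsilon{16}.$$

For adapted variables $Y_t\in[0,1]$ with conditional means $y_t$, each of the inequalities

$$\frac1T\sum_tY_t\le\frac{1+\eta}T\sum_ty_t+\xi,\qquad \frac{1-\eta}T\sum_ty_t\le\frac1T\sum_tY_t+\xi \tag{4}$$

fails with probability at most $\delta/(2m)$. This is Markov's inequality for the supermartingales $\exp\sum_t[\eta Y_t-(\eta+\eta^2)y_t]$ and $\exp\sum_t[(\eta-\eta^2)y_t-\eta Y_t]$.

**Comparison with an optimal lottery.** Since $\sigma\bar z^2/2\ge\sqrt{\sigma\varepsilon}\,\bar z-\varepsilon/2$, the left side of Lemma 4.2 is at least $(1+\gamma)\bar z-\varepsilon/2$. The right sides telescope under the update of $p_t$. Thus, for every $S\in\mathcal S_k$,

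$$(1+\gamma)L-\frac\varepsilon2\le-\frac1{\sigma T}\log\mathbb E_{S'\sim p_1}e^{-\sigma\sum_tu_t(S')}\le\frac1T\sum_tu_t(S)+\frac{k\log m}{\sigma T}.$$

Average this over an optimal lottery $p^*$. The variable $\mathbb E_{S\sim p^*}u_t(S)$ has conditional mean $\sum_x\lambda_t(x)\ell(p^*,x)\le\nu_k$. The first inequality in (4) therefore gives

$$(1+\gamma)L\le(1+\eta)\nu_k+\xi+3\varepsilon/4. \tag{5}$$

**Comparison with each rival.** The logarithm of the normalizing factor in the update of $\lambda_t$ is at most $(\eta+\eta^2)\bar z_t$. These logarithms sum to at least $\eta\sum_tz_t(x)-\log m$ for every $x$. Hence $T^{-1}\sum_tz_t(x)\le(1+\eta)L+\xi$.

The lottery $q_t$ is fixed before task $t$ is drawn, so $z_t(x)$ has conditional mean $\ell(q_t,x)$. Apply the second inequality in (4) to every $x$. The returned lottery $q$ then satisfies

$$(1-\eta)\ell(q,x)\le(1+\eta)L+2\xi. \tag{6}$$

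**Combining the bounds.** The $m+1$ applications of (4) hold together with probability at least $1-\delta$. Since $\eta=\gamma/8\le1/8$, we have $(1+\eta)^2\le(1-\eta)(1+\gamma)$. Equations (5) and (6) give

$$\ell(q,x)\le\nu_k+3\varepsilon/4+4\xi\le\nu_k+\varepsilon.$$

Finally, $1/\gamma\le(s+2\min\{m,\sqrt{s/\varepsilon}\})/s$, which gives the stated bound on $T$. Sorting a task takes $O(m\log m)$ comparisons. □

## C PAIRWISE FEEDBACK: LOWER BOUNDS

This appendix assumes (1). We describe rankings by blocks, with a fixed order inside each block unless stated otherwise.

### C.1 Single Committees

Take one candidate $a$ and $2K$ clusters of $\lfloor(m-1)/(2K)\rfloor$ rivals each. Call the rivals $x_1,\dots,x_n$. A task selects a uniformly random cluster and an independent fair bit for each rival. The rivals in that cluster with bit $1$ rank first, followed by $a$ and then everyone else. Alternative $P_i$ raises the mean of bit $i$ to $1/2+4K\varepsilon$.

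Under $P_i$, the committee $\{a,x_i\}$ has loss at most $1/(4K)$ against everyone. A committee with no member in the cluster of $x_i$ has loss at least $1/(4K)+2\varepsilon$ against $x_i$, and is unacceptable. Any size-$K$ committee meets at most half the clusters. Lemma A.1 gives $Q_{\rm single}=\Omega(m/(K^2\varepsilon^2))$. □

### C.2 Hiding One Rival from a Lottery

**Proposition C.1.** *For $s\ge1$,*

$$Q_{\rm lot}=\Omega\left(\frac m\varepsilon+\frac m{s\varepsilon}\min\left\{m,\sqrt{\frac s\varepsilon},\frac s{K\varepsilon}\right\}\right).$$

*Proof.* We make $k-1$ members expensive to omit, and show that the remaining seats cannot protect against most rivals at once. Take $k-1$ *anchors* and $n=m-k+1$ rivals $x_1,\dots,x_n$. Set

$$\phi=\frac1{100}\min\left\{\frac{m\varepsilon}s,\sqrt{\frac\varepsilon s},\frac1K\right\},\qquad\phi'=\phi+6\varepsilon.$$

There are two equally likely task types.

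- A uniformly random anchor ranks first, followed by the rivals in uniformly random order and then the other anchors.
- Each rival is independently *active* with probability $\phi$. The ranking is active rivals $\succ$ anchors $\succ$ other rivals.

Alternative $P_i$ raises the activation probability of $x_i$ to $\phi'$. Selecting the anchors and $x_i$ shows that $\nu_k\le\phi/2$ under $P_i$.

If $S\in\mathcal S_K$ omits $h$ anchors, it contains $j=s+1+h$ rivals. When $x_i\notin S$, the two task types give

$$\ell(S,x_i)\ge\frac{h}{2(k-1)(j+1)}+\frac{\phi'}2(1-\phi)^j\ge\frac h{2K^2}+\frac{\phi'}2(1-j\phi). \tag{7}$$

Fix a lottery $q$, and take expectations over $S\sim q$. Call $i$ *exceptional* if

$$\Pr[x_i\in S]>4\,\mathbb Ej/n\qquad\text{or}\qquad\mathbb E[h\mathbf 1\{x_i\in S\}]>\mathbb Eh/2.$$

The left sides sum over $i$ to $\mathbb Ej$ and at most $K\,\mathbb Eh$, respectively. Thus at most $n/4+2K\le n/2$ indices are exceptional. For any other index, (7) gives

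$$\ell(q,x_i)\ge\frac{\phi'}2+\frac{\mathbb Eh}{4K^2}-\psi\,(s+1+\mathbb Eh),\qquad\text{where }\psi=\frac{\phi'}2\left(\phi+\frac4n\right).$$

By (1), we have $n\ge m/2$, $\phi'\le1/K$, and $\phi+4/n\le1/(50K)$. Hence $\psi\le1/(4K^2)$ and

$$2\psi\le\phi^2+\frac{8\phi}m+\frac{6\varepsilon}{50K}\le\frac\varepsilon s.$$

It follows that $\ell(q,x_i)\ge\phi'/2-\varepsilon\ge\nu_k+2\varepsilon$. The lottery is therefore acceptable only for exceptional indices. Lemma A.1 gives $Q_{\rm lot}=\Omega(m\phi'/\varepsilon^2)$, as claimed. □

### C.3 From Binary Outcomes to Rankings

The remaining bounds embed a binary instance in a ranking distribution. Take at most $m/2$ *helpers*, partitioned into $k$ nonempty groups, one of which is a singleton $\{a\}$. The other $n\ge m/2$ candidates form the set $X$ of rivals. A *transversal* is a committee consisting of one helper from each group.

Fix a binary instance on the helpers, and let $\rho(S)$ be the miss probability of the helpers in $S$. Put $\mu=1/(80K)$, and choose $w\in(0,1/4]$ such that $w\,v(\{c\})\le\mu$ for every helper $c$. There are three task types.

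- For each group $G$, with probability $\mu$, use $G\succ X\succ$ other helpers.
- With probability $w$, draw a binary task and use successful helpers $\succ X\succ$ other helpers.
- With the remaining probability $w_0\ge1/2$, activate each rival independently with probability $2\mu/w_0$, and use active rivals $\succ$ helpers $\succ$ other rivals.

Rivals within a block appear in uniformly random order. Helpers within a block follow a fixed order that begins with $a$. Write $\bar\ell(S)=n^{-1}\sum_{x\in X}\ell(S,x)$. Call $S\in\mathcal S_K$ *balanced* if at most $s$ groups contain no member of $S$.

**Lemma C.2.** *Every transversal $S^\circ$ gives $\nu_k\le2\mu+w\rho(S^\circ)$. For $S\in\mathcal S_K$,*

$$\bar\ell(S)\ge\begin{cases}2\mu-20\mu^2s+\dfrac{w\rho(S)}{4s+1}&\text{if }S\text{ is balanced},\\[2mm] 2\mu+\mu/8&\text{otherwise}.\end{cases}$$

*Proof.* A rival beats $S^\circ$ with probability $2\mu+w\rho(S^\circ)$. Since $a\in S^\circ$, a helper can beat $S^\circ$ only on its own group's task or on a binary task that it solves. These events have total probability at most $2\mu$, which proves the first claim.

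Suppose $S$ contains $j$ rivals and has no member in $h$ groups. Counting seats gives $j\le s+h$. Each omitted rival beats $S$ with probability at least $2\mu(1-4\mu j)+(h\mu+w\rho(S))/(j+1)$. Multiply by $1-j/n$, and use $n\ge1/\mu\ge2j+1$, to obtain

$$\bar\ell(S)\ge2\mu-10\mu^2j+\frac{h\mu+w\rho(S)}{2j+1}.$$

If $h\le s$, then $j\le2s$, which gives the first case. Otherwise $2j+1\le4h$ and $10\mu^2j\le\mu/8$, which gives the second. □

### C.4 Lotteries without Spare Seats

Let $s=0$ and $w=\mu/8$. Take $k-1$ singleton groups whose helpers always fail, and one group of $\lfloor m/4\rfloor$ helpers $c_i$ that succeed independently with probability $1/2$. Alternative $P_i$ raises the success probability of $c_i$ to $1/2+2\varepsilon/w\le3/4$.

Under $P_i$, Lemma C.2 gives

$$\nu_k\le2\mu+w/2-2\varepsilon,\qquad\bar\ell(S)\ge2\mu+w/2-2\varepsilon\mathbf 1\{c_i\in S\}\quad(S\in\mathcal S_k).$$

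An acceptable lottery must therefore contain $c_i$ with probability at least $1/2$. It can do so for at most $2k$ indices. Lemma A.1 gives $Q_{\rm lot}=\Omega(mw^2/\varepsilon^2)$, completing the proof of Theorem 4.1. □

### C.5 Hiding a Committee

**Proposition C.3.** *If $1\le s\le K/40$ and $\varepsilon\ge s/K^2$, then $Q_{\rm lot}=\Omega(mK/(s\varepsilon))$.*

*Proof.* We divide the helpers among order $m/K$ teams and hide a perfect transversal in one team. An acceptable lottery must nearly identify that team. We then show that testing a team takes order $K/(s\varepsilon)$ samples, each costing order $K$ comparisons.

**Construction.** Since $K\ge40$, there is an even integer $b\in[K/10,K/5]$. It satisfies $b\ge4s$ and $4b\le k-1$. Set

$$r=\lfloor m/(8K)\rfloor,\qquad\beta=10^8s\varepsilon\le1,\qquad w=b\mu\in[1/800,1/400].$$

Each of $r$ *teams* has four rows, numbered $0,1,2,3$, with $b$ positions per row. A position holds one helper in row $0$, and two helpers, labeled $+1$ and $-1$, in the other rows. Each row–position pair defines a group, consisting of its helpers in all teams. Add $k-4b$ singleton groups, including $\{a\}$, whose helpers always fail. There are at most $7br+k\le m/2$ helpers.

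A binary task draws an independent *record* for each team. Under $P_0$, a record has independent coordinates: uniform positions $J_0,\dots,J_3\in[b]$, uniform signs $\tau_1,\tau_2,\tau_3$, and a bit $g$ of mean $\beta$. In row $l\ge1$, only the helper with position $J_l$ and label $\tau_l$ succeeds. In row $0$, only the helper at $J_0$ succeeds if $g=0$, and nobody succeeds if $g=1$.

For $Z=(Z_1,Z_2,Z_3)\in(\{\pm1\}^b)^3$, alternative $P_{i,Z}$ changes only the records of team $i$. Their density relative to $P_0$ is

$$F_Z=1+g\prod_{l=1}^3\tau_lZ_l(J_l).$$

The positions remain independent and uniform. Every helper thus succeeds with probability at most $1/b$, and Lemma C.2 applies.

Under $P_{i,Z}$, select the singletons, row $0$ of team $i$, and the helper of team $i$ labeled $Z_l(t)$ at each position $t$ of each row $l\ge1$. This transversal succeeds when $g=0$. When $g=1$, the three factors $\tau_lZ_l(J_l)$ have product $+1$, so at least one equals $+1$ and the transversal again succeeds. Hence $\nu_k\le2\mu$.

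**An acceptable lottery nearly identifies the team.** Let $S$ be balanced. It has members in at least $k-b-s$ groups outside any given row. Across all teams, it therefore has at most $b+2s\le3b/2$ members in that row. Under $P_0$, a union bound shows that all its members in row $l\ge1$ fail with probability at least $1/4$.

If $S$ has $n_i$ members in row $0$ of team $i$, all its row-$0$ members fail with probability $\prod_i(1-(1-\beta)n_i/b)$. The factor with the largest $n_i$ is at least $\beta$. Every other $n_i$ is at most $3b/4$, so its factor is at least $e^{-2n_i/b}$. Since the rows are independent, the miss probability under $P_0$ satisfies

$$\rho_0(S)\ge\beta e^{-3}/64\ge\beta/1300.$$

Say that a committee *favors* team $i$ if it has more than $b/2$ members in row $1$ of that team. Under $P_{i,Z}$, all coordinates other than the sign $\tau_1$ of team $i$ keep their joint law from $P_0$. If $S$ does not favor $i$, then that team's $J_1$ avoids all positions occupied by $S$ in this row with probability at least $1/2$, independently of the other rows and teams. Thus $\rho(S)\ge\rho_0(S)/2$, and $w\rho(S)/(4s+1)\ge4\varepsilon$.

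We also have $20\mu^2s\le\varepsilon$ and $\mu/8\ge3\varepsilon$. By Lemma C.2, every $S\in\mathcal S_K$ has $\bar\ell(S)\ge2\mu-\varepsilon$ under $P_{i,Z}$, and every $S$ that does not favor $i$ has $\bar\ell(S)\ge2\mu+3\varepsilon$. An acceptable lottery must therefore favor $i$ with probability at least $1/2$.

Let $I$ list the teams that the output favors with probability at least $1/2$. A committee favors at most $2K/b\le20$ teams, so $|I|\le40\le r/4$.

**From comparisons to samples.** A *sample* from a team is a fresh record, optionally conditioned on one chosen event $J_l=t$. We claim that an algorithm making $Q$ comparisons can be simulated with at most $16Q/b$ samples in expectation.

The simulator generates all randomness other than the records. Each comparison then requires at most two *probes*. A probe asks whether $J_l=t$ in a specified record and, on a positive answer, reveals the record. Repeated probes are answered from memory.

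For a record not yet generated, the simulator answers a new probe positively with probability $1/(b-f)$, where $f$ counts the earlier negative answers in that row. This is the correct conditional probability under every instance. At the first positive answer, or after $b/2$ negative answers for this record, it generates the record. To do so, it requests samples, conditioned on the positive answer if there is one, until one agrees with all negative answers. The result has the correct conditional law.

There are at most $b/2$ negative answers, and a sample violates each with probability at most $1/b$. Generating a record thus takes at most two samples in expectation. Each of the at most $2Q$ probes triggers generation through a positive answer with probability at most $2/b$. At most $4Q/b$ further records reach $b/2$ negative answers. This proves the claim. If $N_i$ counts the samples requested from team $i$, then

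$$\sum_i\mathbb E_0N_i\le16Q/b. \tag{8}$$

**Few samples cannot reveal the team.** Fix $i$, put $M=\lfloor b/(50\beta)\rfloor$, and stop the simulation if it requests more than $M$ samples from team $i$. The likelihood ratio $L_Z$ of this run under $P_{i,Z}$ relative to $P_0$ is the product of $F_Z$ over the samples from that team.

For two assignments $Z,Z'$, let $\omega_l=b^{-1}\sum_tZ_l(t)Z_l'(t)$. For an unconditioned sample, averaging over the signs gives $\mathbb E_0[F_ZF_{Z'}]=1+\beta\omega_1\omega_2\omega_3$. Conditioning on one position replaces at most one $\omega_l$ by $\pm1$. Whichever sample is requested,

$$\mathbb E_0[F_ZF_{Z'}\mid\text{past}]\le1+\tfrac\beta2(\omega_1^2+\omega_2^2+\omega_3^2).$$

Let $Z,Z'$ be independent and uniform. Iterating this bound gives

$$\mathbb E_0\big[(\mathbb E_ZL_Z)^2\big]\le\left(\mathbb Ee^{M\beta\omega_1^2/2}\right)^3\le\left(1-\frac{M\beta}b\right)^{-3/2}\le1+\frac1{25}.$$

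For the middle inequality, write $e^{y^2/2}=\mathbb Ee^{yG}$ for a standard Gaussian $G$, and use $\mathbb Ee^{y\omega_1}\le e^{y^2/(2b)}$. By Cauchy–Schwarz, the laws of the stopped run under $P_0$ and under the mixture $\mathbb E_ZP_{i,Z}$ are within total variation distance $1/10$.

**Counting comparisons.** For a correct algorithm, the event $\{N_i\le M,\ i\notin I\}$ has probability at most $1/3$ under the mixture. Its probability under $P_0$ is therefore less than $1/2$, so

$$P_0(N_i>M)+P_0(i\in I)\ge1/2.$$

Summing over $i$ and using $|I|\le r/4$ gives $\sum_i\mathbb E_0N_i\ge r(M+1)/4\ge rb/(200\beta)$. By (8),

$$Q\ge\frac{rb^2}{3200\beta}=\Omega\left(\frac{mK}{s\varepsilon}\right).\qquad\square$$

### C.6 The Lower Bound in Theorem 4.3

If $\varepsilon\le s/K^2$, then $K\le\min\{m,\sqrt{s/\varepsilon}\}\le s/(K\varepsilon)$, and Proposition C.1 gives $\Omega(\Lambda_{\rm lot})$.

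Otherwise, $\Lambda_{\rm lot}\le2mK/(s\varepsilon)$. For $s\le K/40$, Proposition C.3 gives the required bound. For $s>K/40$, we have $\Lambda_{\rm lot}=O(m/\varepsilon)$, and the first term of Proposition C.1 suffices. □
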